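# Tight Bounds on the Welfare Lost by Bottom–Up Search for Public Projects with Positive Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

A *bottom–up* algorithm evaluates only packages of projects that contain the best package found so far. We consider $n$ projects with positive complementarities, none with an isolated value below $-\theta$. We determine how many evaluations a deterministic bottom–up algorithm needs to guarantee any given welfare loss, up to a factor polynomial in $n$.

If $\log q$ grows faster than $\log\log n$ and more slowly than $n$, the least worst-case loss with $q$ evaluations is
$$\theta\,\bigl[\,n-(1+o(1))\,\log_2 q\cdot\log_2(n/\log_2 q)\,\bigr].$$
For integers $0\le r\le n/25$, guaranteeing a loss of at most $r\theta$ takes $2^{n+r}/\binom{n+r}{r}$ evaluations, up to a polynomial factor. With randomization and $n\le q\le 2^n$, the least worst-case expected loss is $\theta[n-\Theta(\sqrt{n\log q})]$. We also answer a question of Page (1994): with five or more projects, his algorithm ALGO–BU is not bottom–up efficient for quasi-supermodular value functions.

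## 1 Introduction

Three lines of research bear on the search for a good package of complementary projects. In the first, any package may be evaluated. A supermodular value function can then be maximized with polynomially many evaluations (Grötschel, Lovász, and Schrijver 1981, Schrijver 2000). For the quasi-supermodular functions of Milgrom and Shannon (1994), there are rules that narrow the search and local tests of optimality (Mei, Zhao, and Lu 2015, Fujishige and Mizutani 2026).

The second line treats each improvement as a commitment. Page (1994, 1997) requires every evaluated package to contain the current best one, in part because projects are hard to cancel. He shows that, for positive complementarities, no such algorithm that always finds the optimum improves uniformly on his algorithm ALGO–BU.

The third line speeds up exhaustive search with families of sets that meet or cover every possible solution in a prescribed way (Fomin et al. 2019, Esmer et al. 2022). There, a query commits the searcher to nothing.

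These results do not say *how much welfare a planner who is bound by commitments can secure with a limited number of evaluations.* The question matters because ALGO–BU may evaluate every package. One might hope that a bottom–up algorithm could do nearly as well at a small fraction of the cost.

We show that in the worst case it cannot. Page's class bounds isolated values below by $-\theta$, so a planner who simply undertakes all $n$ projects loses at most $n\theta$. Our main result gives an explicit integer $D=D(n,q)$ with two properties. Every deterministic bottom–up algorithm with $q\ge2$ evaluations can be led to a package of value zero when the optimum is worth at least $(n-D)\theta$. A new bottom–up algorithm, ALGO–CD, never loses more than $(n-D)\theta$ and makes at most $qD^3(1+\ln n)$ evaluations. In particular, for fixed $c>0$, a budget of $n^c$ evaluations improves on the trivial guarantee by only $(c+o(1))(\log_2 n)^2\,\theta$.

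Our basic tools are borrowed. Hiding one set from a list of queries, and answering with a covering design, is the argument behind the approximate exhaustive search of Esmer et al. (2022). Commitments change the problem because the planner can be trapped repeatedly, each time among fewer remaining projects. The new ingredients are a recursion that accounts for these traps and a supermodular bound on the damage done by each commitment.

We also settle a question left open in Section 7 of Page (1994). For supermodular or quasi-supermodular functions of $n\ge5$ projects, we construct a bottom–up algorithm that finds the optimum, never makes more evaluations than ALGO–BU, and sometimes makes at least $2^{n-5}$ fewer.

Section 2 gives the definitions. Section 3 proves the lower bound, and Section 4 constructs ALGO–CD. Section 5 allows the planner to randomize or to abandon projects. Section 6 treats ALGO–BU, and Section 7 discusses what remains open. An appendix contains the longer calculations.

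## 2 The Multiple Public Projects Problem

### 2.1 Preliminaries

The projects are $N=\{1,\dots,n\}$, and a *package* is a subset of $N$. A *value function* assigns a real number $V(X)$ to each package, with $V(\emptyset)=0$. Its *decomposition basis coefficients* are the unique numbers $\beta_I$ with $V(X)=\sum_{I\subseteq X}\beta_I$ for all $X$. We write $\log$ for $\log_2$.

**POS($\theta$)** *consists of the functions with $\beta_{\{i\}}\ge-\theta$ for all $i$ and $\beta_I\ge0$ whenever $|I|\ge2$.*

**SM** *consists of the functions with $V(X)+V(Y)\le V(X\cup Y)+V(X\cap Y)$ for all $X,Y$. Those with $V(\{i\})\ge-\theta$ for all $i$ form* **SM($\theta$)**.

**QSM** *consists of the functions for which $V(X)\ge V(X\cap Y)$ implies $V(X\cup Y)\ge V(Y)$, and likewise with both inequalities strict.*

We have POS($\theta$) $\subseteq$ SM($\theta$) $\subseteq$ SM $\subseteq$ QSM. Until Section 6, we choose units so that $\theta=1$ and fix any class $G$ with POS(1) $\subseteq G\subseteq$ SM(1). Under supermodularity, a project's marginal value is at least its isolated value. Hence every $V\in G$ satisfies
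$$V(Z)\ge V(Y)-|Z\setminus Y|\qquad\text{whenever } Y\subseteq Z. \tag{1}$$

### 2.2 Bottom–Up Algorithms and Their Losses

An algorithm evaluates packages one at a time and chooses each from the *record* of earlier packages and values. Algorithms are deterministic unless we say otherwise. As in Page (1994), we count only evaluations.

*The* **best package** *is the package of highest value among $\emptyset$ and those evaluated so far. Ties go to the most recent.*

*An algorithm is* **bottom–up** *if each package it evaluates contains the current best package.*

*Its* **loss** *on $V$ is $\max_X V(X)$ minus the value of its final best package. It is* **optimizing** *if its loss is always zero.*

By (1), evaluating $N$ alone loses at most $n$. We measure an algorithm by how much of this loss it avoids.

*The* **saving** *$\sigma(n,q)$ is $n$ minus the infimum of the worst-case loss on $G$, taken over bottom–up algorithms that make at most $q$ evaluations.*

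### 2.3 Thresholds

Suppose that a package omits $m$ projects from a pool of $p$. It then contains a fraction $1/\rho(p,k,m)$ of the pool's $k$-element subsets, where
$$\rho(p,k,m)=\frac{\binom pk}{\binom{p-m}{k}}=\prod_{i=0}^{k-1}\Bigl(1-\frac{m}{p-i}\Bigr)^{-1}. \tag{2}$$
We put $\rho=\infty$ if $k+m>p$. The function $\rho$ is nondecreasing in $m$, is nonincreasing in $p$, and tends to one as $p$ grows.

*Given a real number $q\ge2$, the* **thresholds** *are $n_0=0$ and*
$$n_d=\min\{\,p:\ \rho(p,k,n_{d-k})\le q\ \text{ for } k=1,\dots,d\,\}.$$
*We let $D(n,q)=\max\{d: n_d\le n\}$.*

The condition for $k=1$ gives $n_d\ge n_{d-1}+1$. Therefore $n_d-d$ is nonnegative and nondecreasing. Also $n_1=1$, so $1\le D(n,q)\le n$.

## 3 Forced Commitments

An evaluation can be harmful. A large package may owe its value to a small part, and the algorithm is then committed to the rest.

**Example:** Let $n=4$, and suppose that an algorithm evaluates $\{1,2\}$ and then $N$. Let $V(X)$ equal $-|X|$, plus 2 if $1\in X$, plus another 2 if $\{1,3\}\subseteq X$. Both evaluations return zero, and each becomes the best package. The optimum is $\{1,3\}$, with value 2.

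Claim 3.1 states that every algorithm with few evaluations meets a sequence of such traps.

**Claim 3.1** *Let a bottom–up algorithm make at most $q$ evaluations, where $q\ge2$. There is a $V\in$ POS(1) on which its final best package has value zero, while $\max_XV(X)\ge n-D(n,q)$.*

pf: Let $d=D(n,q)+1$, so that $n<n_d$. Give the algorithm a free final evaluation of $N$, which cannot increase its loss. The proof has two parts. The first does not use the bottom–up property.

*Part 1: The construction.* We build functions $V_s$, sets $O_s$, and pools $P_s$ disjoint from $O_s$, starting from $V_0(X)=-|X|$, $O_0=\emptyset$, and $P_0=N$. Writing $t=d-|O_s|$, we maintain $t\ge1$ and $|P_s|<n_t$.

If $|P_s|<t$, stop. Otherwise, by the definition of $n_t$, there is a $k\in\{1,\dots,t\}$ with $\rho(|P_s|,k,n_{t-k})>q$. Since $\rho(|P_s|,t,0)=1$, we have $k<t$.

Run the algorithm on $V_s$. At most $q$ evaluated packages omit $n_{t-k}$ or more projects of $P_s$. Each contains less than a fraction $1/q$ of the $k$-element subsets of $P_s$. Choose a $k$-element set $Y\subseteq P_s$ contained in none of them.

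Put $O_{s+1}=O_s\cup Y$. Let $Z_{s+1}$ be the first package in this run that contains $O_{s+1}$, and put $P_{s+1}=P_s\setminus Z_{s+1}$. The choice of $Y$ gives $|P_{s+1}|<n_{t-k}$, as required. For a bonus $\gamma_{s+1}\ge0$, specified below, let
$$V_{s+1}(X)=V_s(X)+\gamma_{s+1}\,\mathbf 1[\,O_{s+1}\subseteq X\,].$$
This function belongs to POS(1).

The runs on $V_s$ and $V_{s+1}$ agree through the choice of $Z_{s+1}$. For $s\ge1$, that choice comes after $Z_s$, because $Z_s$ is the first package containing $O_s$ and is disjoint from $Y$.

The construction stops at some stage $u$. On $V_u$, each $Z_s$ is the first evaluated package containing $O_s$. Since $|O_u|+|P_u|\le d-1$,
$$|(Z_1\cup\dots\cup Z_u)\setminus O_u|\ \ge\ n-D(n,q). \tag{3}$$

*Part 2: The values.* Put $Z_0=\emptyset$ and take $\gamma_s=|Z_s\setminus Z_{s-1}|$. We show by induction that $V_s(X)=-|X\setminus Z_s|$ for $X\supseteq Z_s$, that $Z_s$ becomes the best package on $V_s$, and that no evaluation on $V_s$ is positive.

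This holds for $s=0$. Given it for $s$, the bottom–up property yields $Z_{s+1}\supseteq Z_s$, and the formula for $V_{s+1}$ follows. The evaluations before $Z_{s+1}$ are unchanged, so $Z_{s+1}$ becomes the best package, with value zero. All later packages contain it and therefore have nonpositive values.

The algorithm thus ends with value zero on $V_u$. The bonuses sum to $|Z_u|$, so $V_u(O_u)=|Z_u|-|O_u|$, and (3) completes the proof. ∎

The bound on the loss does not depend on the rule for ties. Adding a small positive number to each bonus makes every $Z_s$ a strict improvement and gives the same bound.

## 4 ALGO–CD

### 4.1 Rounds

A *covering design* with parameters $k\le z\le p$ is a family of $z$-element subsets of a $p$-element pool such that every $k$-element subset lies in one of them. For $p\le n$ and $\rho=\rho(p,k,p-z)$, there is such a family with at most
$$\rho\,k\,(1+\ln n) \tag{4}$$
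members. This is the standard random choice (Erdős and Spencer 1974). If we draw $M=\lfloor\rho k\ln p\rfloor+1$ sets independently, the expected number of uncovered subsets is at most $p^ke^{-M/\rho}<1$.

Our algorithms keep a *base* package $B$ of known value. The *pool* is $P=N\setminus B$, of size $p$. A *schedule* consists of integers $z_1,\dots,z_K$ with $k\le z_k\le p$ and $z_K=p$. We put $z_0=0$.

*A* **round** *proceeds through levels $k=1,\dots,K$. At level $k$ it evaluates $B\cup Z$ for each $Z$ in a covering design on $P$ with parameters $k,z_k,p$. It* **accepts** *the first $Z$ with $V(B\cup Z)\ge V(B)$ and then ends.*

An accepted package becomes the next base. A rejected package is worth less than the base and cannot become the best package. Any sequence of rounds is therefore bottom–up.

Claim 4.1 bounds the damage that a round does to any rival package $X$. If $X$ has few projects in the accepted set, the earlier rejections show that the commitment costs it little.

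**Claim 4.1** *Let $V\in$ SM(1) and $X\subseteq N$.*

*(i) If the round accepts $Z$ at level $k$, then $V(X\cup B)-V(X\cup B\cup Z)\le z_j-j$, where $j=\min\{k,|X\cap Z|\}$.*

*(ii) If it accepts nothing, then $V(X\cup B)-V(B)\le z_j-j$, where $j=\min\{K,|X\cap P|\}$.*

pf: For (i), put $Y=X\cap Z$. By supermodularity, the left side is at most $V(B\cup Y)-V(B\cup Z)$. If $|Y|\ge k$, this is at most $z_k-k$ by (1). If $Y$ is empty, it is at most zero because $Z$ was accepted. Otherwise $Y$ lies in a set $Z'$ rejected at level $j=|Y|$, and (1) gives
$$V(B\cup Y)-(z_j-j)\le V(B\cup Z')<V(B)\le V(B\cup Z).$$

For (ii), the case $j=0$ is trivial. Otherwise $X\cap P$ has at least $j$ elements and lies in a rejected set of size $z_j$, which is $P$ itself when $j=K$. Apply (1). ∎

### 4.2 The Algorithm

**ALGO–CD**, *given $n$ and $q$:*

*Step 0:* Set $B=\emptyset$ and $t=D(n,q)$.

*Step 1:* If $t=0$, stop. Otherwise run a round with $K=t$ and $z_k=p-n_{t-k}$.

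*Step 2:* If the round accepts nothing, stop. If it accepts $Z$ at level $k$, replace $B$ by $B\cup Z$ and $t$ by $t-k$, and return to Step 1.

Initially $p\ge n_t$, and after every acceptance $p=n_t$. Hence $\rho(p,k,n_{t-k})\le q$ at every level. In particular, the schedules are valid.

Claim 4.2 states that ALGO–CD attains the loss in Claim 3.1.

**Claim 4.2** *Let $D=D(n,q)$. On every $V\in$ SM(1), ALGO–CD loses at most $n-D$ and makes at most $qD^3(1+\ln n)$ evaluations.*

pf: There are at most $D$ rounds of at most $D$ levels each, so (4) bounds the evaluations.

For the loss, fix $X$. We show by induction on $t$ that, from a state $(B,t)$ with pool size $p$, the final value is at least $V(X\cup B)-(p-t)$. If $t=0$, then $B=N$ and there is nothing to prove.

Let $t\ge1$, and write $w_i=n_i-i$, which is nonnegative and nondecreasing. For $j\ge1$,
$$z_j-j=(p-t)-w_{t-j}.$$
If nothing is accepted, Claim 4.1(ii) gives the assertion. If $Z$ is accepted at level $k$, Claim 4.1(i) and the inductive hypothesis bound the shortfall by $(z_j-j)+w_{t-k}$ for some $j\le k$. When $j\ge1$, this is at most $p-t$ because $w_{t-k}\le w_{t-j}$. When $j=0$, it equals $w_{t-k}\le w_t\le p-t$. ∎

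Claims 3.1 and 4.2 together give the main result.

**Corollary 4.1** *Let POS(1) $\subseteq G\subseteq$ SM(1), $q\ge2$, and $D=D(n,q)$. Then*
$$\sigma(n,q)\ \le\ D\ \le\ \sigma\bigl(n,\ qD^3(1+\ln n)\bigr).$$

The next two corollaries solve the recursion for subexponential budgets and for small losses.

**Corollary 4.2** *Let $L=\log q$. If $L/\log\log n\to\infty$ and $L/n\to0$ as $n\to\infty$, then*
$$\sigma(n,q)=(1+o(1))\,L\log(n/L).$$

pf: See appendix.

**Corollary 4.3** *For integers $0\le r\le n/25$, the least number of evaluations with which a bottom–up algorithm guarantees a loss of at most $r$ on $G$ is $2^{n+r}/\binom{n+r}{r}$, up to a factor polynomial in $n$.*

pf: See appendix.

For instance, a planner willing to lose $n/100$ still needs about $2^{0.93n}$ evaluations.

## 5 Randomization and Abandonment

### 5.1 Randomized Algorithms

Suppose now that the algorithm may toss coins after the value function has been fixed. It must be bottom–up and within its budget for every outcome of the coins. For integers $0\le r<n$, put $d=n-r$ and
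$$\Lambda(n,r)=\max_{1\le k\le d}\frac{\binom nk}{\binom{r+k}{k}}=\max_{1\le k\le d}\frac{\binom{n+r}{r+k}}{\binom{n+r}{r}}. \tag{5}$$
The maximum is attained at $k=\lceil d/2\rceil$. Thus $\Lambda(n,r)$ is within a factor $n+r+1$ of $2^{n+r}/\binom{n+r}{r}$.

Claim 5.1 shows that randomization saves at most a polynomial factor in the range of Corollary 4.3.

**Claim 5.1** *Let $0\le r\le n-2$ be an integer. If a randomized bottom–up algorithm with at most $q$ evaluations has expected loss at most $r$ on every function in POS(1), then $q\ge\Lambda(n,r)/(r+1)$.*

pf: Let $k=\lceil d/2\rceil$, draw a $k$-element set $Y$ uniformly, and put $V(X)=-|X|+n\,\mathbf 1[Y\subseteq X]$. Fix the coins. The run agrees with the run on $-|X|$ until it evaluates a package $Z\supseteq Y$. That package becomes the best, and none of its supersets is better, so the loss is $|Z|-k$. If there is no such $Z$, the loss is $n-k\ge r+1$.

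The loss is therefore at least $r+1$ unless $Y$ lies in one of at most $q$ fixed packages of size at most $r+k$. That event has probability at most $q/\Lambda(n,r)$. Averaging over the coins gives $r\ge(r+1)(1-q/\Lambda(n,r))$. ∎

Claim 5.2 shows that randomization helps a great deal when the budget is small.

**Claim 5.2** *For each integer $1\le d\le n/2$, some randomized bottom–up algorithm makes at most $2(1+\ln n)e^{11d^2/n}$ evaluations and has expected loss at most $n-d$ on every function in SM(1).*

pf: Let $h=\lfloor n/d\rfloor-1$, so that $h\ge1$ and $h\ge n/(3d)$. Draw a pool $P_0$ of $d$ projects uniformly, evaluate $B_0=N\setminus P_0$, and take $B_0$ as the base. Run rounds with
$$K=\lceil p/(h+1)\rceil,\qquad z_k=\min\{p,(h+1)k\},$$
until a round accepts nothing or the pool is empty. The best package is always $\emptyset$ or a base, so the algorithm is bottom–up.

Let $O$ be optimal. We have $z_j-j\le hj$, and the accepted sets and the final pool are disjoint. Claim 4.1 therefore shows that the final value is at least $V(O\cup B_0)-h|O\cap P_0|$. By (1), the expected loss is at most
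$$\mathbb E\bigl[\,|B_0\setminus O|+h|O\cap P_0|\,\bigr]=n-d-|O|\Bigl(1-\frac{(h+1)d}{n}\Bigr)\le n-d.$$

Put $x=d^2/n$. The number of rounds and the number of levels in each are at most $\lceil d/(h+1)\rceil\le1+3x\le e^{3x}$. When $z_k=p$ we have $\rho=1$. Otherwise
$$\rho\le\bigl(d/(hk)\bigr)^k\le e^{d/(eh)}\le e^{2x}.$$
By (4), there are at most $1+(1+\ln n)e^{11x}$ evaluations. ∎

**Corollary 5.1** *For $n\le q\le2^n$, the least worst-case expected loss on $G$ of a randomized bottom–up algorithm with $q$ evaluations is $n-\Theta(\sqrt{n\log q})$.*

pf: For large $n$, Claim 5.2 with $d=\lfloor\sqrt{n\ln q}/5\rfloor$ stays within the budget. Conversely, (2) gives
$$\Lambda(n,n-d)=\rho(n,\lceil d/2\rceil,\lfloor d/2\rfloor)\ge e^{(d^2-1)/(4n)}.$$
By Claim 5.1, an expected loss of at most $n-d$ then requires $d^2\le1+8n\ln q$. ∎

Thus $O(\log n)$ randomized evaluations save $\lfloor\sqrt n\rfloor$. By Corollary 4.2, a deterministic algorithm needs $2^{(2+o(1))\sqrt n/\log n}$ evaluations to do the same.

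### 5.2 Abandoned Projects

A planner might instead insist on the optimum and accept some cancellations. In this subsection algorithms are deterministic and may evaluate any package.

*A project is* **abandoned** *if it belongs to the best package at some time but not to the final best package.*

Claim 5.3 states that the same thresholds govern abandonment. We use the fact that a supermodular function on $n$ projects can be maximized with a number of evaluations polynomial in $n$ (Schrijver 2000).

**Claim 5.3** *Let $q\ge2$ and $D=D(n,q)$.*

*(i) Every optimizing algorithm for POS(1) with at most $q$ evaluations abandons at least $n-D$ projects on some function.*

*(ii) Some optimizing algorithm for SM makes $q\,n^{O(1)}$ evaluations and never abandons more than $n-D$ projects.*

pf: (i) The algorithm must evaluate $N$, since otherwise a large increase in $\beta_N$ would go unnoticed. Apply Part 1 of the proof of Claim 3.1 with every bonus equal to $n+1$. Each $Z_s$ is then better than all earlier packages, and $O_u$ is the unique optimum. The result follows from (3).

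(ii) The maximizers of $V$ among the subsets of a set $U$ are closed under union. Let $M(U)$ be the largest. It can be found with polynomially many evaluations inside $U$, by testing for each project whether some maximizer contains it.

If $U\subseteq U'$, then $M(U)\subseteq M(U')$. Indeed, $M(U)$ is worth at least as much as $M(U)\cap M(U')$, so $M(U)\cup M(U')$ is also a maximizer in $U'$.

Start with $U=\emptyset$ and $t=D$. Go through the covering designs of ALGO–CD on the pool $N\setminus U$. For each $Z$, compute $M(U\cup Z)$ and evaluate it last, so that it is the best package. Accept $Z$ if $M(U\cup Z)\ne M(U)$. After an acceptance at level $k$, replace $U$ by $U\cup Z$ and $t$ by $t-k$, and begin a new round.

If $Z$ is rejected, every subset of $U\cup Z$ worth at least $V(M(U))$ lies in $M(U)$. This has two consequences. First, after each test, all past best packages lie in the updated $U$. Second, when $Z$ is accepted at level $k$, the package $M(U\cup Z)$ contains at least $k$ pool projects. With none it would equal $M(U)$, and with $1\le j<k$ it would have caused an acceptance at level $j$. Hence $|M(U)|\ge D-t$ throughout.

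If a round accepts nothing, its last level shows that $M(U)=M(N)$, and we stop. At most $|U|-|M(U)|\le n-n_t-(D-t)\le n-D$ projects are abandoned. If $t$ reaches zero, compute $M(N)$ directly and evaluate it last. It has at least $D$ projects, so the same bound holds. ∎

## 6 ALGO–BU

We now return to bottom–up algorithms that find the optimum, and recall Page's definitions for a class $G\subseteq$ QSM. Let $\Gamma$ be the set of functions in $G$ that agree with the current record.

*The* **strong dominating set** *of $X$ consists of the packages $Y\supsetneq X$ such that $W(Y)\ge W(Z)$ for all $W\in\Gamma$ and all $Z$ with $X\subseteq Z\subseteq Y$.*

**ALGO–BU** *goes through the nonempty packages in increasing order of their index $\sum_{i\in X}2^{i-1}$. It evaluates those whose strong dominating set is empty when their turn comes.*

*A bottom–up optimizing algorithm is* **bottom–up efficient** *if every bottom–up optimizing algorithm that behaves differently on $G$ makes strictly more evaluations on some function in $G$.*

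ALGO–BU is bottom–up and optimizing for every $G\subseteq$ QSM (Page 1994, Claims 6.7 and 6.8). Page shows that it is bottom–up efficient for positive complementarities and gives a contrived subclass of QSM for which it is not. He asks whether it is bottom–up efficient for QSM itself.

Claim 6.1 states that it is not, and that a constant fraction of all packages can be evaluated needlessly.

**Claim 6.1** *Let $n\ge5$ and SM $\subseteq G\subseteq$ QSM. Some bottom–up optimizing algorithm for $G$ never makes more evaluations than ALGO–BU, and on one function makes at least $2^{n-5}$ fewer. In particular, ALGO–BU is not bottom–up efficient for SM or for QSM.*

pf: See appendix.

In the example behind the claim, the record proves that certain packages are worse than $N$. It does not reveal whether $N$ would improve if one particular project were removed. Those packages are therefore known not to be optimal, yet their strong dominating sets are empty.

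## 7 Discussion

Settling for an approximation does little to reduce the worst-case cost of bottom–up search. With subexponentially many evaluations, even a randomized algorithm can lose $(1-o(1))n\theta$. In Claim 3.1 the bonuses total at most $n\theta$, so the deterministic bound does not rest on complementarities that dwarf the projects' costs.

Two questions remain. We have determined the randomized trade-off up to a polynomial factor in the budget only for losses up to $n\theta/25$. For larger losses we know the saving only up to a constant factor, and we do not know whether $\Lambda(n,r)$ still describes the necessary budget. We also do not know whether some algorithm other than ALGO–BU is bottom–up efficient for QSM.

## Appendix

### A.1 Estimates of the Thresholds

Claim A.1 states that the thresholds roughly double whenever $d$ increases by $\log q$.

**Claim A.1** *If $1\le L=\log q<n$, then*
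$$\Bigl\lfloor L\log\Bigl(1+\frac{2n}{3L}\Bigr)\Bigr\rfloor\ \le\ D(n,q)\ \le\ (L+1)\log\frac{2n}{L}.$$

pf: *Part 1: The upper bound.* Let $k=\lfloor L\rfloor+1\le n$. For $d>k$, (2) gives $(1-n_{d-k}/n_d)^{-k}\le q<2^k$, so $n_d>2n_{d-k}$.

If $D=D(n,q)\ge k$, write $D=(s+y)k$ with $s\ge0$ an integer and $1\le y<2$. Since $y\ge2^{y-1}$,
$$n\ge n_D\ge2^s\,yk\ge k\,2^{D/k-1}.$$
Thus $D\le k\log(2n/k)$. This inequality also holds if $D<k$, and it implies the stated bound.

*Part 2: The lower bound.* We use an inequality familiar from the analysis of Bloom filters (Broder and Mitzenmacher 2004):
$$\ln x\cdot\ln(1-x)\le(\ln2)^2\qquad(0<x<1). \tag{6}$$
The derivative of the left side has the sign of $(1-x)\ln(1-x)-x\ln x$. This expression is concave on $[0,1/2]$ and vanishes at both ends. The left side therefore increases up to $x=1/2$, and symmetry gives (6).

Put $u_d=\frac32L(2^{d/L}-1)$. It suffices to prove $n_d\le u_d$, which we do by induction. Let $p=\lfloor u_d\rfloor$ and $1\le k\le d$. Since $\frac32L(2^{k/L}-1)\ge\frac32k\ln2\ge k$,
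$$p-k+1>u_d-k\ge2^{k/L}u_{d-k}\ge2^{k/L}n_{d-k}.$$
Hence $k+n_{d-k}\le p$. By (2), and by (6) with $x=2^{-k/L}$,
$$\rho(p,k,n_{d-k})\le(1-2^{-k/L})^{-k}\le2^L.$$
It follows that $n_d\le p$. ∎

**pf of Corollary 4.2:** The upper bound follows from Corollary 4.1 and Claim A.1. For the lower bound, put $\Delta=(L+1)\log(2n)$ and $q'=q/(\Delta^3(1+\ln n))$. The hypotheses give $\log q'=(1-o(1))L$. By Claim A.1, $D(n,q')\le\Delta$, so ALGO–CD with parameter $q'$ makes at most $q$ evaluations. By the same claim, it saves at least $(1-o(1))L\log(n/L)$. ∎

**pf of Corollary 4.3:** We may assume that $n$ is large. Put $d=n-r$. If a loss of at most $r$ is guaranteed with $q$ evaluations, then $n\ge n_d$ by Claim 3.1. For each $k\le d$, therefore,
$$\binom nk\Big/\binom{r+k}{k}=\rho(n,k,d-k)\le\rho(n_d,k,n_{d-k})\le q.$$
Thus $q\ge\Lambda(n,r)$.

Conversely, take $q=\Lambda(n,r)$, and let $H$ denote binary entropy. The quantity $2^{n+r}/\binom{n+r}{r}$ is nonincreasing in $r$ for $r\le n$, and $\frac{26}{25}(1-H(\frac1{26}))>0.79$. Hence $q\ge2^{0.78n}$. Also, $n_j=j$ for $j\le\log q$, by induction from $\rho(j,k,j-k)=\binom jk\le2^j$.

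We show by induction that $n_t\le t+r$ for all $t\le d$. Put $p=t+r\le n$ and let $1\le k\le t$. There are two cases.

*Case 1: $t-k\le\log q$.* Then $n_{t-k}=t-k$, so $\rho(p,k,n_{t-k})=\binom pk/\binom{r+k}{k}\le q$ by (5).

*Case 2: $t-k>\log q$.* Then $k<0.22n$. The inductive hypothesis gives $k+n_{t-k}\le p$, so
$$\rho(p,k,n_{t-k})\le\binom nk\le2^{H(0.22)n}<2^{0.77n}<q.$$

Thus $n_d\le n$, and Claim 4.2 completes the proof. ∎

### A.2 Proof of Claim 6.1

Let $F=\{1,\dots,n-5\}$ and $F_i=\{1,\dots,i\}$. Call the last five projects $a,b,c,y,z$, in increasing order. We write unions as strings, and $T$ always denotes a subset of $F$. Put $\varepsilon=1/(2n)$, and give $V$ the following nonzero coefficients, where $f$ ranges over $F$:
$$\beta_a=-3-\varepsilon|F|,\quad \beta_b=-21,\quad \beta_c=-13,\quad \beta_y=-3,\quad \beta_z=-9,\quad \beta_f=-\varepsilon,$$
$$\beta_{ab}=\beta_{bc}=\beta_{bz}=10,\qquad \beta_{ay}=\beta_{cy}=2,\qquad \beta_{af}=2\varepsilon.$$
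The terms in $\varepsilon$ contribute $-\varepsilon|X\cap F|$ if $a\notin X$ and $-\varepsilon|F\setminus X|$ if $a\in X$. Both amounts lie in $(-1/2,0]$.

Every nonempty package has negative value. To see this, charge $ab$ and $bz$ to $b$, charge $bc$ and $cy$ to $c$, and charge $ay$ to $y$. Each of the five projects keeps a negative total.

Let $V'=V+10$ on the packages that contain $acz$ but not $b$, and let $V'=V$ elsewhere. This change lowers only the second differences for the pairs $ab$, $bc$, and $bz$, each by at most 10. Hence $V$ and $V'$ both belong to SM. Ignoring the terms in $\varepsilon$, their values on packages containing $cz$ are:

| | $cz$ | $acz$ | $bcz$ | $abcz$ | $cyz$ | $acyz$ | $bcyz$ | $abcyz$ |
|---|---|---|---|---|---|---|---|---|
| $V$ | −22 | −25 | −23 | −16 | −23 | −24 | −24 | −15 |
| $V'$ | −22 | −15 | −23 | −16 | −23 | −14 | −24 | −15 |

The proof has four parts. The first three concern the run of ALGO–BU on $V$.

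*Part 1: ALGO–BU evaluates $aF_i$ for $0\le i\le n-5$, every $bT$, and $abF$, $acF$, $abcF$, $acyF$, and $abzF$.*

pf of part 1: For such an $X$, delete from $V$ the coefficients of all pairs whose index is at least that of $X$. The resulting function is in SM and agrees with $V$ on all earlier packages. It suffices to check that, under this function, every proper superset of $X$ is worth less than $X$.

- For $aF_i$, $abF$, and $abcF$, all surviving pairs lie inside $X$, and all isolated values are negative.
- For $bT$, only the pairs $af$ survive. Adding $a$ together with projects of $F$ changes the value by at most $-3+\varepsilon|F|<0$. Every other addition contributes only negative isolated values.
- For $acF$, adding $b$, $y$, or $z$ changes the value by $-11$, $-3$, or $-9$, and these changes are additive.
- For $acyF$, adding $b$ or $z$ changes it by $-1$ or $-9$, again additively.
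- For $abzF$, adding $c$, $y$, or both changes it by $-3$, $-1$, or $-2$.

*Part 2: Every $W\in$ QSM that agrees with $V$ on the packages of Part 1 satisfies (i)–(iv).*

(i) If $a\in X$ and $F\not\subseteq X$, then adding the first missing project of $F$ strictly raises $W(X)$.

(ii) If $b\in X$ and $a\notin X$, then $W(X\cup aF)>W(X)$.

(iii) $W(acyzF)>W(aczF)$.

(iv) $W(abczF)>W(abcF)=-17$.

pf of part 2: Apply the strict condition in the definition of QSM to the following inequalities, respectively:
$$V(aF_i)>V(aF_{i-1}),\qquad V(abF)=-14>V(bT),$$
$$V(acyF)=-15>-16=V(acF),\qquad V(abzF)=-13>-14=V(abF).$$

*Part 3: ALGO–BU evaluates every $czT$, every $cyzT$, $N\setminus\{b\}$, and $N$.*

pf of part 3: The packages of Part 1 all precede $cz$. By (i) and (iii), every package on which $V$ and $V'$ differ, except $N\setminus\{b\}$, has a one-project extension in its strong dominating set and is skipped. Thus $V'$ agrees with the record until $N\setminus\{b\}$ is reached.

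Let $X$ be $czT$ or $cyzT$. By the table, any $Y\supsetneq X$ with $V(Y)\ge V(X)$ contains $a$ and $b$. Then $Y\setminus\{b\}$ lies between $X$ and $Y$, and $V'(Y\setminus\{b\})=V'(Y)+1$. The strong dominating set of $X$ is therefore empty. The same is true of $N\setminus\{b\}$, since $V'(N\setminus\{b\})>V'(N)$, and it is always true of $N$.

*Part 4: The improved algorithm.* Let $R$ be the record of ALGO–BU on $V$ just before it evaluates $cyz$. Let algorithm $A$ follow ALGO–BU unless the record equals $R$. In that event, $A$ evaluates $N\setminus\{b\}$, then evaluates $N$, and stops. The best package in $R$ is empty, so $A$ is bottom–up.

To see that $A$ is optimizing, let $W\in G$ agree with $R$, and let $O$ be a maximizer of $W$ of greatest size. If $O$ precedes $cyz$, then it is empty or was evaluated, since all its proper supersets are worse under $W$.

Otherwise $O\supseteq cyz$. By (iv) and Part 3, $W(abczF)>-17>W(czT)$ for every $T$. Quasi-supermodularity then gives $W(N)>W(cyzT)$, so $O$ contains $a$ or $b$. By (ii) it contains $a$, and by (i) it contains $F$. Hence $O$ is $N\setminus\{b\}$ or $N$, and $A$ evaluates both.

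The two algorithms differ only after the record $R$. From there, $A$ makes two evaluations. ALGO–BU makes at least two on every function, namely $cyz$ and $N$. By Part 3, it makes at least $2^{n-5}+2$ on $V$. ∎
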